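\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\DeclareMathOperator{\range}{range}

\title{A Simple Algorithm for Min Range Cut}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the min range cut problem, a graph with a scalar value at each node is to be split into two clusters so as to minimize the sum of their ranges plus the capacity of the cut between them. Hochbaum solved the problem in $O(mn^2\log(n^2/m))$ steps, for $n$ nodes and $m$ edges, by enumerating pairs of intervals and calling a parametric maximum flow procedure. We give a short proof of her theorem that needs no flows, no enumeration and no outside result. If the signed overlap of the intervals spanned by two sets is added to the capacity between them, then the classical ordering algorithm for minimum cut solves min range cut. This takes $O(n^3)$ steps with arrays and $O(mn+n^2\log n)$ steps with heaps. On connected graphs the latter improves the earlier bound by a factor of at least order $n$.
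\end{abstract}

\section{Introduction}
A clustering problem often comes with two kinds of data: similarities between pairs of objects, and a measurement on each object. In image segmentation, for instance, neighboring pixels have a similarity weight and each pixel has an intensity. Hochbaum \cite{Hoc} proposed judging a cluster by the \emph{range} of its measurements, and studied the complexity of several objectives built on this notion.

Her main algorithmic theorem \cite[Theorem 1]{Hoc} concerns {\sf min range cut}, which combines the two kinds of data. It states that the problem is solvable in $O(nT(m,n))$ steps. Here $T(m,n)=O(mn\log(n^2/m))$ is the cost of a minimum $s,t$-cut computation, which her analysis takes to dominate $n^2$. We give an elementary proof of this theorem, with a better bound.

\subsection{Notations and preliminaries}
Let $G=(V,E)$ be an undirected graph with $n\ge2$ nodes, $m$ edges and nonnegative edge weights. Each node $v$ has a real value $\alpha_v$. The values need not be distinct or sorted. For non-empty $A\subseteq V$, let $\max(A)$ and $\min(A)$ be the largest and smallest value in $A$, and put
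\[
\range(A)=\max(A)-\min(A),\qquad \bar A=V\setminus A.
\]
For disjoint sets $A$ and $B$, the \emph{capacity} $C(A,B)$ is the total weight of the edges between them. As in \cite{Hoc}, an arithmetic operation or a comparison counts as one step.

\subsection{Range cut problems and related work}
The {\sf min range cut} problem is to minimize
\[
Z(S)=\range(S)+\range(\bar S)+C(S,\bar S)
\qquad\text{over }\ \emptyset\ne S\subsetneq V.
\]
In {\sf min normalized range cut}, each range is divided by the size of its cluster.

The proof in \cite{Hoc} is the only earlier one we know of. It perturbs the values to make them distinct, and lists the $O(n^2)$ pairs of intervals that $S$ and $\bar S$ can span, treating nested pairs separately. Each pair gives an $s,t$-cut problem. These problems are arranged in $O(n)$ monotone sequences, and the running time then rests on the theorem that parametric maximum flow solves such a sequence at the cost of a single cut \cite{GGT,HPF}.

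We use instead the ordering method for minimum cut of Nagamochi and Ibaraki \cite{NI}, in the form given by Stoer and Wagner \cite{SW} and Frank \cite{Fra}. Queyranne \cite{Que} extended the method to symmetric submodular functions. Rizzi \cite{Riz} extended it to a class of monotone functions of pairs of sets, a standard example being $f(A)+f(B)-f(A\cup B)$ with $f$ submodular (see \cite{Bri}). It was applied to other clustering criteria in \cite{NJB}. That the range becomes submodular after a constant is added on non-empty sets is known from work on structured sparsity \cite{Bach}.

Lemma \ref{lem:order} below is an instance of the ordering lemma of Queyranne and Rizzi, and its proof adapts the induction used in this line of work. We prove it in full. Our contribution is to observe that {\sf min range cut} fits the method, through formula \eqref{eq:overlap}, and to give an implementation in which the ranges add nothing to the asymptotic cost. When all values are equal, the problem is ordinary minimum cut and our algorithm is that of Stoer and Wagner. Table \ref{tb:res} compares the bounds.

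\begin{table}[htb]
\centering
\begin{tabular}{|l|l|l|}\hline
{\bf Result} & {\bf Running time} & {\bf Outside results used}\\ \hline\hline
\cite[Theorem 1]{Hoc} & $O(mn^2\log(n^2/m))$ & parametric maximum flow\\
Theorem \ref{thm:main} & $O(n^3)$ & none\\
Proposition \ref{prop:fast} & $O(mn+n^2\log n)$ & Fibonacci heaps\\ \hline
\end{tabular}
\caption{Deterministic algorithms for {\sf min range cut}.}\label{tb:res}
\end{table}

\noindent{\bf Paper overview:} Section \ref{sec:cut} proves the main theorem. The other two theorems of \cite{Hoc} assert the hardness of the normalized problem, and Section \ref{sec:hard}, which is independent of Section \ref{sec:cut}, obtains both from one reduction. Section \ref{sec:conc} concludes. We do not revisit the objectives of \cite{Hoc} that have no cut term, or its discussion of unnormalized range cut with three or more clusters.

\section{Min range cut}\label{sec:cut}
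Define the \emph{attachment} of two disjoint non-empty sets $A,B\subseteq V$ by
\[
a(A,B)=C(A,B)+\range(A)+\range(B)-\range(A\cup B).
\]
It is symmetric and may be negative. Since $Z(S)=a(S,\bar S)+\range(V)$, our task is to minimize $a(S,\bar S)$.

We need two properties of attachment. First, $\max(A\cup B)$ cancels the larger of the two maxima, and $\min(A\cup B)$ cancels the smaller of the two minima. This leaves the capacity plus the signed overlap of two intervals:
\begin{equation}\label{eq:overlap}
a(A,B)=C(A,B)+\min\{\max(A),\max(B)\}-\max\{\min(A),\min(B)\}.
\end{equation}
Hence $a$ is \emph{monotone}: it does not decrease when $A$ or $B$ is enlarged. Second, for disjoint non-empty sets $X,Y,B$,
\begin{equation}\label{eq:three}
a(X,Y\cup B)+a(Y,B)=a(X\cup Y,B)+a(X,Y).
\end{equation}
Indeed, each side is the sum of the three pairwise capacities and the three ranges, minus $\range(X\cup Y\cup B)$.

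Suppose that $V$ is partitioned into non-empty \emph{blocks}. An order $B_1,\dots,B_p$ of the blocks is \emph{greedy} if, with $W_i=B_1\cup\dots\cup B_i$,
\begin{equation}\label{eq:greedy}
a(W_i,B_{i+1})\ge a(W_i,B_j)\qquad\text{for all }1\le i<j\le p.
\end{equation}
To build one, start with any block and keep appending a block of largest attachment to the union of those already placed.

\begin{lem}\label{lem:order}
Let $B_1,\dots,B_p$ be a greedy order and let $2\le j\le p$. If $W_j$ is split into two unions of blocks, one containing $B_{j-1}$ and the other $B_j$, then their attachment is at least $a(W_{j-1},B_j)$.
\end{lem}

\begin{proof}
We use induction on $j$. Write the two sides as $X$ and $Y\cup B_j$, where $X\cup Y=W_{j-1}$ and $B_{j-1}\subseteq X$. If $Y$ is empty, as it is when $j=2$, equality holds.

Otherwise let $B_h$ be the last block in $Y$. Then $h+1<j$ and $B_{h+1}\subseteq X$. So the sets $X\cap W_{h+1}$ and $Y$ split $W_{h+1}$ and separate $B_h$ from $B_{h+1}$. Using, in turn, monotonicity, the induction hypothesis, \eqref{eq:greedy}, and monotonicity again, we get
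\[
a(X,Y)\ \ge\ a(X\cap W_{h+1},Y)\ \ge\ a(W_h,B_{h+1})\ \ge\ a(W_h,B_j)\ \ge\ a(Y,B_j).
\]
By \eqref{eq:three}, it follows that $a(X,Y\cup B_j)\ge a(X\cup Y,B_j)=a(W_{j-1},B_j)$.
\end{proof}

\begin{algorithm}[H]
\caption{Min range cut by greedy orders}\label{alg:main}
\begin{algorithmic}[1]
\STATE Make each node a block.
\FOR{$p=n,n-1,\dots,2$}
\STATE Build a greedy order $B_1,\dots,B_p$ of the blocks.
\STATE Record the set $B_p$, then merge $B_{p-1}$ and $B_p$ into one block.
\ENDFOR
\STATE Return a recorded set $S$ with the least $a(S,\bar S)$.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:main}
Algorithm \ref{alg:main} finds an optimal solution of {\sf min range cut} in $O(n^3)$ steps.
\end{thm}

\begin{proof}
Let $S^*$ be optimal. All nodes end up in one block, so there is a first round that merges a block inside $S^*$ with a block outside it. At the start of that round, $S^*$ and its complement are unions of blocks, and they separate $B_{p-1}$ from $B_p$. Lemma \ref{lem:order} with $j=p$ gives
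\[
a(S^*,V\setminus S^*)\ge a(V\setminus B_p,B_p).
\]
The set recorded in that round is therefore optimal.

For the running time, store the maximum and minimum of each block and the matrix of capacities between blocks. A merge updates these in $O(n)$ steps. While building an order, let $W$ be the union of the placed blocks, and store $\max(W)$, $\min(W)$ and $C(W,B)$ for each unplaced block $B$. Then \eqref{eq:overlap} gives each $a(W,B)$ in constant time, so choosing the next block and updating these numbers takes $O(n)$ steps. Each of the $n-1$ rounds thus takes $O(n^2)$ steps.
\end{proof}

As $T(m,n)$ dominates $n^2$, this proves Hochbaum's theorem. On sparse graphs the same algorithm can be run faster.

\begin{prop}\label{prop:fast}
Algorithm \ref{alg:main} can be implemented in $O(mn+n^2\log n)$ steps.
\end{prop}

\begin{proof}
Use adjacency lists, and label each node with its block. In each round, choose $B_1$ to contain a node of smallest value. With $\mu=\max(W)$, formula \eqref{eq:overlap} becomes
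\[
a(W,B)=
\begin{cases}
C(W,B)+\range(B) & \text{if }\max(B)\le\mu,\\
C(W,B)-\min(B)+\mu & \text{if }\max(B)>\mu.
\end{cases}
\]
Keep the unplaced blocks of the first kind in a max-heap with key $C(W,B)+\range(B)$. Keep those of the second kind in another, with key $C(W,B)-\min(B)$. The next block is found by comparing the top key of the first heap with $\mu$ plus the top key of the second, where an empty heap has top key $-\infty$.

Since $\mu$ never decreases during a round, each block changes heaps at most once. The blocks that must move are found by advancing through a list sorted by $\max(B)$ at the start of the round. Scanning the edges of each newly placed block updates the capacities $C(W,B)$, with at most one key increase per edge in the whole round.

In a Fibonacci heap, inserting an item, reading the top and increasing a key take $O(1)$ amortized time, and deleting an item takes $O(\log n)$ amortized time \cite{FT}. A round, including the sorting and the merge, therefore takes $O(m+n\log n)$ steps.
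\end{proof}

\section{Min normalized range cut problem}\label{sec:hard}
For $k\ge2$, the {\sf min $k$-normalized range cut} problem asks for a partition of $V$ into non-empty sets $S_1,\dots,S_k$ that minimizes
\[
\sum_{i=1}^k\frac{\range(S_i)}{|S_i|}+\sum_{i<j}C(S_i,S_j).
\]
The next statement contains Theorems 2 and 3 of \cite{Hoc}. The idea of attaching a twin to each node is Hochbaum's. We only combine her two reductions and add nodes to handle each fixed $k$.

\begin{thm}
For every fixed $k\ge2$, the decision version of {\sf min $k$-normalized range cut} is NP-complete, even when the values are distinct.
\end{thm}

\begin{proof}
Membership in NP is clear. For a simple graph $H$ on an even number $N$ of nodes, let $b(H)$ be the least number of edges between two halves of equal size. Deciding whether $b(H)\le\beta$, for a given integer $\beta$, is NP-complete \cite{GJS}.

Put $L=5N^4$ and $n=2N+k-2$. Give the edges of $H$ weight $1$ and its nodes value $0$. Join each node of $H$, by an edge of weight $L$, to a new twin of value $2N^5$. Add $k-2$ extra nodes, without edges, of values $2N^5+iLn$ for $i=1,\dots,k-2$.

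A partition costs at least $L$ if it separates two twins or puts an extra node together with any other node. Every other $k$-partition consists of the $k-2$ extra singletons and a bipartition of $H$, with each twin following its node. If this bipartition has sides of sizes $s$ and $N-s$ and cuts $c$ edges, the cost is
\[
\frac{N^5}{s}+\frac{N^5}{N-s}+c\ =\ 4N^4+\frac{N^4(N-2s)^2}{s(N-s)}+c.
\]
The middle term on the right is $0$ when $s=N/2$ and at least $16N^2$ otherwise. Since $b(H)\le N^2/4$, the optimum is $4N^4+b(H)$, which is less than $L$.

To make the values distinct, add $i/(3kn)$ to the value of the $i$th node, for $i=1,\dots,n$. Each range changes by at most $1/(3k)$, so each cost changes by at most $1/3$. Hence $b(H)\le\beta$ if and only if the new optimum is at most $4N^4+\beta+1/3$.
\end{proof}

\section{Conclusions}\label{sec:conc}
Up to a constant, the sum of the ranges of two complementary clusters is the signed overlap of their intervals. Overlap, like capacity, is monotone and satisfies \eqref{eq:three}, and the ordering method needs nothing more. Both properties are preserved under addition. So if each node carries $q$ values, such as the color channels of a pixel, and the objective includes the ranges in every coordinate, the proof of Theorem \ref{thm:main} gives an algorithm that runs in $O(qn^3)$ steps.

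\end{document}
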